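# The Optimal Horizon Exponent of Variance-Aware Gap-Dependent Regret Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the gap-dependent regret of Q-EarlySettled-LowCost and its federated version can be improved. For an episodic Markov Decision Process (MDP) with horizon $H$, maximal conditional variance $\mathbb Q^\star$ and minimum gap $\Delta_{\min}$, their bound scales as $\mathbb Q^\star H^3/\Delta_{\min}$. The best upper bound we know of has exponent $2$ in $H$, and the best lower bound has exponent $1$. We prove that the optimal exponent is $3/2$ for learners that are not told the gap.

(i) With $S$ states and $A\le\sqrt H$ actions, every such learner, single-agent or federated, can be made to incur regret $\Omega(\mathbb Q^\star H^{3/2}SA/\Delta_{\min})$.

(ii) An elimination algorithm attains exponent $3/2$ on every MDP with polylogarithmically many policy switches. It is model-based and computationally inefficient, and its bound has larger powers of $S$ and $A$.

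The fractional exponent is the cost of certifying that apparently tied actions are really tied.

## 1 Introduction

In online reinforcement learning (RL), two properties of an environment allow regret far below the worst-case rate. The first is a positive minimum gap $\Delta_{\min}$ between optimal and suboptimal actions. The second is a small maximal conditional variance $\mathbb Q^\star$ of the optimal value over one transition [2]. This paper concerns bounds that use both, in tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $T$ steps in total.

Zhang, Zheng and Xue [1] introduced Q-EarlySettled-LowCost and its federated RL (FRL) version. These algorithms combine near-optimal worst-case regret, a burn-in cost linear in $SA$, and logarithmic switching or communication cost. For a parameter $\beta\in(0,H]$, their Theorem 4.5 bounds the expected regret by
$$
O\Big(\frac{(\mathbb Q^\star+\beta^2H)H^3SA\log(SAT)}{\Delta_{\min}}+\frac{H^7SA\log^2(SAT)}{\beta}\Big).\tag{1}
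$$
The federated bound has the same leading term up to logarithms.

The model-based algorithms StrongEuler [4] and MVP [5] reduce $\mathbb Q^\star H^3$ to $\mathbb Q^\star H^2$. The lower bound of [5] places an independent bandit problem at each step and gives $\mathbb Q^\star H$. The remaining factor arises because these upper bounds add the estimation errors of the $H$ steps in absolute value, although the errors are independent. We therefore ask:

<p align="center"><i>What is the smallest power of H that can multiply Q*/Δ<sub>min</sub> in a guarantee such as (1)?</i></p>

**Summary of Contributions.**

(i) **Lower Bound:** The exponent is at least $3/2$, whatever memory, switching and communication the learner uses (Theorem 4.1). The hard instance satisfies the G-MDP and random initialization assumptions of [1]. In particular, the rate $\mathbb Q^\star HSA\log T/\Delta_{\min}$ suggested by earlier lower bounds needs a burn-in cost exponential in $H$.

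(ii) **Matching Upper Bound:** Exponent $3/2$ is attained on all MDPs, without knowledge of $\Delta_{\min}$ or $\mathbb Q^\star$ (Theorem 4.2). We do not match the powers of $S$ and $A$.

(iii) **Technical Novelty:** A quadratic test can certify ties only after they have been located. A recursion over dyadic time windows locates them with only a logarithmic loss in $H$ (Lemma C.1). A multiscale least-squares test then certifies them, even when tied actions lead to poorly explored states (Lemma C.2).

**Table 1.** Coefficient of $1/\Delta_{\min}$, ignoring logarithms.

| Result | Type | Coefficient | Exponent of $H$ |
|---|---|---|---|
| Early-settled Q-learning [1, 3] | upper | $(\mathbb Q^\star+\beta^2H)H^3SA$ | $3$ |
| StrongEuler, MVP [4, 5] | upper | $\mathbb Q^\star H^2SA$ | $2$ |
| **Theorem 4.2** (fixed initial state) | upper | $(\mathbb Q^\star+\beta^2)H^{3/2}S^2A^{3/2}$ | $\mathbf{3/2}$ |
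| **Theorem 4.1** ($A\le\sqrt H$, $\mathbb Q^\star\lesssim H$) | lower | $\mathbb Q^\star H^{3/2}SA$ | $\mathbf{3/2}$ |
| Chen et al. [5] | lower | $\mathbb Q^\star HSA$ | $1$ |

## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** We call $x=(s,h)$ a *node* and $y=(s,a,h)$ an *edge* at that node. There are $d=SAH$ edges. Edge $y$ has an unknown deterministic reward $r_y\in[0,1]$ and an unknown law $P_y$ for the next node. We write $x_t,y_t$ for the node and edge at step $t$, and $P_yF$ for the mean of $F$ under $P_y$. All functions of nodes vanish at step $H+1$.

**Gaps and Variance.** Let $V^\star,Q^\star$ be the optimal value functions. The gap of an edge $y$ at $x$ is $\Delta(y)=V^\star(x)-Q^\star(y)$. The smallest positive gap is $\Delta_{\min}$, and $\mathbb Q^\star=\max_y\operatorname{Var}_{P_y}(V^\star)$. An edge is *optimal* if its gap is zero. An *optimal policy* is a deterministic Markov policy that uses an optimal edge at every node.

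In a G-MDP [1], all optimal policies have the same visiting probabilities, and the optimal action is unique at every node they can visit.

**Regret and Switching Cost.** A learner plays $K=T/H$ episodes. Its policy in an episode may depend on everything observed so far, including the earlier steps of that episode. By the Bellman equation, its expected regret is the expected sum of the gaps of the edges it uses. Its switching cost is the number of times its policy changes between episodes.

The notation $\lesssim$ hides universal constants, and $\tilde O$ also hides powers of $\log(2dK/\beta)$.

### 2.2 The Federated Framework

In FRL, $M$ agents interact with independent copies of the MDP and their regrets are added. Here $K$ counts the episodes of all agents together. A single learner can simulate the system by playing these episodes one after another. A single-agent lower bound therefore applies to FRL for every $M$ and any amount of communication.

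## 3 Instance and Algorithm Design

### 3.1 The Hard Instance

Given $q,\Delta>0$, put
$$
L=\lfloor (H-1)/2\rfloor,\qquad p=\frac1{2L},\qquad \Gamma=\sqrt{qL},\qquad V_0=\Gamma(1-p)^L .
$$
The states are $S-2$ *lanes* and two absorbing states, *safe* and *dead*. The initial state is a uniformly random lane. Every action earns a base reward of $1/2$, except that actions other than action 1 earn no base reward in the safe state.

- At step 1, action 1 moves from a lane to the safe state. Any other action keeps the agent in the lane; we say that it *enters* the lane.
- At each *risky step* $h=2,\dots,L+1$, action $a$ in a lane leads to the dead state with probability $p(1-\vartheta_{h,a})$. Otherwise the agent stays in the lane.
- After the risky steps the state no longer changes. At each step $h=L+2,\dots,2L+1$, a lane pays an extra $\Gamma/L$ and the safe state pays an extra $(V_0+\Delta)/L$.

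The instance $\mathcal M_0$ has $\vartheta\equiv0$ in every lane. Entering then has gap $\Delta$, and all actions inside a lane are tied.

### 3.2 Algorithm Details

The algorithm, Tie-Certified Elimination, takes $K$ and $\beta\in(0,1]$ as inputs. We describe it for a fixed initial node $x_1$. For a large universal constant $C_0$, set
$$
\iota=\lceil C_0\log(2dK/\beta)\rceil,\qquad m=4SH\iota,\qquad \alpha=\frac{\beta^2}{100\,mH^4d^2}.
$$

Let $\Pi$ be a class of deterministic Markov policies. A *$k$-piece policy* over $\Pi$ follows one member of $\Pi$ at a time and changes members at most $k-1$ times per episode, as a function of the history. Given visit counts $N_y$, the *uncertainty* of a trajectory, or of a final portion of one, is
$$
\chi=\min\Big\{1,\ \sum_t m/N_{y_t}\Big\},\qquad m/0=\infty .
$$

Phase $i=0,1,\dots$ has a class $\Pi_i$, where $\Pi_0$ contains all deterministic Markov policies. Put $n=2^i$ and $k_i=5(\lceil\log_2K\rceil-i)+1$. Each phase starts from zero counts and has four steps. The run stops after $K$ episodes.

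**Exploration.** Play $n$ episodes while keeping a snapshot of the counts and of the empirical kernel. The kernel is arbitrary at unvisited edges. Refresh the snapshot after any episode in which some count comes to exceed twice its snapshot value. Always play a $k_i$-piece policy over $\Pi_i$ that maximizes expected uncertainty according to the snapshot.

Let $N_y$ and $\bar P$ be the final counts and kernel. From here on, $\chi$ uses these counts and $\bar{\mathbb E}$ denotes expectation under $\bar P$.

**Reference Function.** Let $\bar V(x)$ be the largest value at $x$ of a policy in $\Pi_i$ under $\bar P$, with unobserved rewards set to zero. Put $w(x)=\max_{\pi\in\Pi_i}\bar{\mathbb E}^\pi_x\chi$. The *settled* edges and their noise levels are
$$
\mathcal G=\{y:\ m/N_y+\bar P_yw\le\alpha\},\qquad u_y=\frac{9\iota\varsigma_y}{N_y},\qquad \varsigma_y=2\operatorname{Var}_{\bar P_y}(\bar V)+\beta^2 .
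$$

**Replay.** Replay the policy of each exploration episode $16\iota$ times, in the original order. For $y\in\mathcal G$, split the first $\iota N_y$ new successors into $\iota$ batches of size $N_y$. Each batch gives an observation
$$
Y_y=r_y+(\text{batch mean of }\bar V)-\bar P_y\bar V .
$$

**Elimination.** Consider every guess $g\in\{1,\frac12,\frac14,\dots\}$ with $g\ge\beta^2/(2K)$. Apply the procedure of Lemma C.2 to $\Pi_i$, with observations $Y/g$, noise levels $u/g^2$ and reward bound $H/g$. Let $\Pi_{i+1}$ be the intersection of the outputs. If the intersection is empty, or the replay gave too few samples, keep $\Pi_i$.

### 3.3 Intuition behind the Design

**Why the Exponent Is 3/2.** In $\mathcal M_0$, the learner must exclude the possibility that many risky steps each hide an action that is better by about $\Delta/H$. Evaluating one fixed action sequence takes about $qH/\Delta^2$ entries. Estimating every step separately takes about $qH^2/\Delta^2$.

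The best method sums the squared differences between actions. With two actions and $n$ entries, this sum has signal about $\Delta^2/H$ and fluctuation about $q\sqrt H/n$. The learner thus needs $n\approx qH^{3/2}/\Delta^2$ entries, and each costs $\Delta$.

**Locating and Certifying Ties.** For each guess $g$, the algorithm proposes a set of tied edges as if $\Delta_{\min}\ge g$. It then measures on fresh data how badly the proposed ties fail. The resulting confidence set is valid for every guess and small for a correct guess. Intersecting over guesses therefore adapts to the unknown gap.

## 4 Theoretical Guarantees

### 4.1 Lower Bound

**Theorem 4.1.** *Let $H\ge400$, $S\ge3$, $A\ge2$, $0<q\le H/12$ and $0<\Delta\le\min\{1/2,\sqrt{qH}/120\}$. Suppose that a learner has expected regret at most $R\ge1$ over $K$ episodes on every MDP of this size with $\mathbb Q^\star\le q$ and $\Delta_{\min}\ge\Delta/H$. Suppose also that $\Lambda:=\log\frac{K\Delta}{SR}\ge6$.*

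*Then $\mathcal M_0$ is a G-MDP with $\Delta_{\min}=\Delta$ and $\mathbb Q^\star\in[q/4,q/2]$, and on it*
$$
\mathbb E[\operatorname{Regret}]\ \gtrsim\ \frac{qS}{\Delta}\,\min\big\{AH^{3/2}\sqrt\Lambda,\ H^2\big\}.
$$

The hypothesis holds for large $K$ whenever the learner has sublinear worst-case regret. It also holds for large $K$ under any gap-dependent guarantee that is valid for all gaps, including (1).

### 4.2 Upper Bound

**Theorem 4.2.** *On every MDP with a fixed initial state, Tie-Certified Elimination has switching cost $O(SAH\log^2(2K))$ and*
$$
\mathbb E[\operatorname{Regret}]\le\tilde O\Big(\frac{(\mathbb Q^\star+\beta^2)H^{3/2}S^2A^{3/2}}{\Delta_{\min}}+\frac{S^6A^4H^{12}}{\beta^2}\Big).
$$
*For adversarial initial states, one copy per initial state attains $S$ times these bounds.*

As in (1), $\beta$ trades the leading term against a gap-free term. We have not optimized the latter.

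### 4.3 The Optimal Exponent

Call $c$ *attainable* if there are a constant $C$ and a learner, given only $(S,A,H,K)$, such that on every MDP
$$
\mathbb E[\operatorname{Regret}]\le C\Big(\frac{(\mathbb Q^\star+1)H^c(SA)^C}{\Delta_{\min}}+(SAH)^C\Big)\log^C(2SAT).
$$
Taking $\beta=H^{-1/2}$ in (1) shows that $3$ is attainable.

**Corollary 4.3.** *The exponent $c$ is attainable if and only if $c\ge3/2$.*

Theorem 4.1 also bounds a burn-in cost. Fix $S$, $A$ and $q=1$. Suppose that a learner has regret $O(\mathbb Q^\star HSA\log T/\Delta_{\min})$ plus a gap-free term polynomial in $H$ and $\log T$. Take $\Delta=K^{-1/3}$. Once $K$ exceeds a suitable polynomial in $H$, the gap-free term is negligible and $\Lambda\gtrsim\log T$. The theorem then gives $H\log T\gtrsim\min\{H^{3/2}\sqrt{\log T},H^2\}$, which forces $T\ge e^{\Omega(H)}$.

## 5 Conclusion

The exponent $3$ in the gap-dependent bound of [1] can be lowered to $3/2$ and no further. We leave open whether $3/2$ is compatible with linear dependence on $SA$, with polynomial running time, or with a model-free algorithm.

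## References

1. H. Zhang, Z. Zheng, L. Xue. Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. arXiv:2506.04626, 2025.
2. A. Zanette, E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. ICML, 2019.
3. Z. Zheng, H. Zhang, L. Xue. Gap-dependent bounds for Q-learning using reference-advantage decomposition. ICLR, 2025.
4. M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
5. S. Chen, R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.
6. H. Zhang, L. Xue, Z. Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.
7. H. Xu, T. Ma, S. S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT, 2021.
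8. A. Tirinzoni, M. Pirotta, A. Lazaric. A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013, 2021.
9. M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
10. A. Wagenmaker, D. J. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.
11. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
12. A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
13. K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 1989.
14. J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 2006.
15. R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.
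16. D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.
17. Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.
18. P. Ménard et al. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
19. Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
20. G. Li, L. Shi, Y. Chen, Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *Information and Inference*, 2023.
21. Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
22. T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

---

**Organization of the appendix.** Appendix A discusses earlier work, and Appendix B states the standard tools we use. Appendix C constructs and analyzes the elimination procedure. Appendices D and E prove the results of Section 4.

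## A Related Work

**Suboptimality Gap and Variance.** The closest results are [1, 3, 4, 5], compared in Table 1. The entry for [4] is its time-inhomogeneous form as reported in [5]. Zhang, Xue and Zheng [6] give model-free bounds in terms of individual gaps and step-wise variances, without lowering the exponent studied here.

Xu, Ma and Du [7] identified multiple optimal actions as a source of regret. Asymptotic instance-wise lower bounds appear in [8]. That asymptotic bounds can miss finite-time costs is known from [9, 10].

**Testing and Adaptive Confidence Sets.** Our lower bound uses Ingster's random-sign mixture [11] and the change-of-measure argument in the form given in [12]. Estimating the error of a pilot estimator on fresh data, which gives confidence balls of squared radius $\sqrt d$, comes from [13, 14]. Exploiting the independence of errors along a path is standard in combinatorial semi-bandits [15].

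**Elimination and Variance Reduction.** Our phases follow policy elimination [16, 17]. The $1/N$ exploration criterion follows [18]. The use of a settled reference function follows [1, 19, 20].

## B General Theorems

"With high probability" (w.h.p.) means with failure probability at most $e^{-\iota}$ times a fixed polynomial in $(d,K,\iota)$. We take $C_0$ so large that all such events in a run hold together with probability at least $1-1/K$. Besides the Hoeffding and Bernstein inequalities, we use three facts.

**Theorem B.1** ([21, Lemma 10]). *Let $X_k\in[0,1]$ be adapted, with conditional means $\mu_k$. Each of the inequalities $\sum X_k\le3\sum\mu_k+\iota$ and $\sum\mu_k\le3\sum X_k+\iota$ fails with probability at most $e^{-\iota}$.*

**Theorem B.2** (Method of types [22]). *The empirical law $\hat P$ of $N$ independent samples from a law $P$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat P\|P)>z)\le(N+1)^Se^{-Nz}$.*

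**Theorem B.3** (Data processing; see [12]). *For any event $\mathcal E$, we have $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(\mathcal E)\log(1/\mathbb P'(\mathcal E))-\log2$.*

## C Key Lemmas

This appendix treats an MDP with a known kernel $\bar P$ and noisy rewards, in units where the guessed gap is $1$. We are given:

- a class $\Pi$ of deterministic Markov policies;
- a reward bound $B\ge1$ with $2HB\iota+2\le e^\iota$;
- a set $\mathcal G$ of edges with noise levels $u_y>0$.

For $y\notin\mathcal G$, define $u_y=2B$.

For reward vectors $\theta,\theta',\theta''$, write $V,V',V''$ and $Q,Q',Q''$ for their optimal values under $\bar P$. A reward vector is *separated* if each of its gaps is either $0$ or at least $1$. Let $\Theta$ be the set of vectors in $[-B,B]^d$ all of whose optimal policies lie in $\Pi$.

The unknown vector is $\theta\in\Theta$, and $c(y)$ denotes its gaps. We have $\iota$ batches. Each reveals $Y_y=\theta_y+\xi_y$ for $y\in\mathcal G$, where the noises are independent across edges and batches and satisfy
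$$
|\xi_y|\le\sqrt{u_y},\qquad|\mathbb E\xi_y|\le\sqrt{u_y}/d.\tag{2}
$$

Let $v_k(x)$ be the maximum of $\bar{\mathbb E}_x\sum_tu_{y_t}$ over $k$-piece policies. It is nondecreasing in $k$. For any $\pi\in\Pi$ and any stopping time $\tau$,
$$
\bar{\mathbb E}^\pi_x\,v_k(x_\tau)\le v_{k+1}(x).\tag{3}
$$

### C.1 Locating the Ties

Put $\sigma=1/\iota$ and $\lambda=20S\iota^2$.

**Lemma C.1.** *From $\lceil\log_2H\rceil+1$ batches one can construct a set $\mathcal V\subseteq\Theta$ of separated vectors with two properties.*

*(a) If $\theta$ is separated, then $\theta\in\mathcal V$ w.h.p.*

*(b) If $\theta',\theta''\in\mathcal V$ and $y$ is a $\theta'$-optimal edge at $x$, then*
$$
V'(x)-V''(x)\le Q'(y)-Q''(y)\le\sigma+\lambda v_1(x).
$$

*Proof.* At level $l$, divide the steps into consecutive windows of length $2^l$, the last of which may be shorter. Write $b$ for the first step after a window. Put $\lambda_l=10S\iota^2(1+4\sigma)^l$. We build nested sets $\mathcal V_l$ with the following invariant.

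> Let $\theta'\in\mathcal V_l$, and let $y$ be a $\theta'$-optimal edge in a level-$l$ window. There is a policy $\rho$, called a *witness*, that starts with $y$, uses only $\theta'$-optimal edges, and satisfies
> $$
> \bar{\mathbb E}^\rho\sum_{t<b}(\theta'-\theta'')_{y_t}\le\sigma+\lambda_l\,\bar{\mathbb E}^\rho\sum_{t<b}u_{y_t}\qquad\text{for all }\theta''\in\mathcal V_l.\tag{4}
> $$

The witness may depend on the history, but it does not depend on $\theta''$. The Bellman equation holds along $\rho$ for $\theta'$, and as an inequality for $\theta''$. Therefore
$$
Q'(y)-Q''(y)\le\bar{\mathbb E}^\rho\Big[\sum_{t<b}(\theta'-\theta'')_{y_t}+(V'-V'')(x_b)\Big].\tag{5}
$$

**Level 0.** Using the first batch, let $\mathcal V_0$ consist of the separated $\theta'\in\Theta$ with $|\theta'-Y|\le\sqrt u$ on $\mathcal G$. Two members differ by at most $2\sqrt{u_y}\le\sigma+u_y/\sigma$ on $\mathcal G$, and by at most $2B=u_y$ elsewhere. This gives (4).

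**Constructing level $l+1$.** Fix a window of level $l+1$. Concatenating the witnesses of its two halves gives *weak witnesses*. They satisfy (4) over the whole window, with $2\sigma$ in place of $\sigma$.

Partition $\mathcal V_l$ into cells according to the vector $\lfloor V'/\sigma\rfloor$ at step $b$. There are at most $(2HB\iota+2)^S\le e^{S\iota}$ cells. For each cell, let $\underline Q$ be the pointwise infimum of its members' $Q$-functions, and let $\pi^\flat$ be greedy for $\underline Q$.

Take a fresh batch $Y$. For each window, cell and starting edge in the window, consider the process that takes that edge and then follows the cell's $\pi^\flat$. Keep $\theta'\in\mathcal V_l$ in $\mathcal V_{l+1}$ if, for all these processes and all stopping times $\tau\le b$,
$$
\Big|\bar{\mathbb E}\sum_{t<\tau,\;y_t\in\mathcal G}(\theta'-Y)_{y_t}\Big|\le\frac\sigma2+\frac{\lambda_0}2\,\bar{\mathbb E}\sum_{t<\tau,\;y_t\in\mathcal G}u_{y_t}.\tag{6}
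$$

**The true vector passes (6).** In this paragraph, sums run over edges in $\mathcal G$. Put $\zeta=\xi-\mathbb E\xi$ and $\gamma=8S\iota^2$. The processes do not depend on the fresh batch, and the edges on a path are distinct. By Hoeffding's lemma, for either sign the variable
$$
X=\bar{\mathbb E}\sum_{t'\le b}\exp\Big(\sum_{t<t'}\big(\pm\gamma\zeta_{y_t}-\gamma^2u_{y_t}/2\big)\Big)
$$
has mean at most $H+1$. Markov's inequality and a union bound give $X\le e^{2S\iota}$ for all processes w.h.p. Jensen's inequality then shows, simultaneously for every $\tau$, that
$$
\Big|\bar{\mathbb E}\sum_{t<\tau}\zeta_{y_t}\Big|\le\frac\sigma4+4S\iota^2\,\bar{\mathbb E}\sum_{t<\tau}u_{y_t}.
$$
By (2), the bias at an edge is at most $(\sigma/4+u_y/\sigma)/d$. Adding the biases of at most $H\le d$ edges gives (6) for $\theta$.

**The invariant at level $l+1$.** Let $\theta'\in\mathcal V_{l+1}$, and let $y$ be $\theta'$-optimal. Take $y$ and then follow the policy $\pi^\flat$ of the cell of $\theta'$. Stop at the first later step $\tau$ at which either $\tau=b$ or $\pi^\flat$ proposes an edge that is not $\theta'$-optimal. If $\tau<b$, continue with the weak witness of some $\theta'$-optimal edge $y'$ at $x_\tau$. This defines $\rho$.

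Let $\theta''\in\mathcal V_{l+1}$. Both vectors pass (6), and they differ by at most $u_y$ outside $\mathcal G$. Hence the steps before $\tau$ contribute at most $\sigma+\lambda_0\bar{\mathbb E}\sum_{t<\tau}u_{y_t}$ to the left side of (4).

Suppose that $\tau<b$, and let $U$ be the expected sum of $u$ under the weak witness of $y'$. Applying (5) to every member of the cell gives $\underline Q(y')\ge V'(x_\tau)-3\sigma-\lambda_lU$. Let $y^\flat$ be the edge proposed by $\pi^\flat$. Since $\theta'$ is separated,
$$
V'(x_\tau)-1\ge Q'(y^\flat)\ge\underline Q(y^\flat)\ge\underline Q(y').
$$
It follows that $\lambda_lU\ge1-3\sigma\ge1/2$. The weak witness therefore contributes at most $2\sigma+\lambda_lU\le\lambda_{l+1}U$. Adding the two parts proves (4) at level $l+1$.

**Conclusion.** Take $\mathcal V=\mathcal V_l$ with $l=\lceil\log_2H\rceil$. A separated $\theta$ lies in $\mathcal V_0$ and passes every test w.h.p., which gives (a).

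At this level there is one window, and $\lambda_l\le\lambda$. Among policies using only $\theta'$-optimal edges, the expected sum of $u$ is maximized by a deterministic Markov policy. That policy lies in $\Pi$ because $\theta'\in\Theta$. Thus (4) and (5) give the second inequality in (b). The first holds because $V'(x)=Q'(y)$ and $V''(x)\ge Q''(y)$. ∎

### C.2 Certifying the Ties

**Lemma C.2.** *From the $\iota$ batches one can construct $\Pi'\subseteq\Pi$ such that the following hold w.h.p.*

*(a) The class $\Pi'$ contains every optimal policy of $\theta$, whether or not $\theta$ is separated.*

*(b) If $\theta$ is separated, then for every $\pi\in\Pi'$ and every node $x$,*
$$
\bar{\mathbb E}^\pi_x\sum_tc(y_t)\lesssim\iota^3\sqrt{Sd}\;v_5(x).
$$

*Proof.* **Step 1: a least-squares decomposition.** Construct $\mathcal V$ by Lemma C.1. If it is empty, output $\Pi$. Otherwise fix $\theta^\circ\in\mathcal V$, with optimal value $V^\circ$.

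Call a node $x$ *resolved* if $\lambda v_1(x)\le1/4$. Let $Z$ be the set of $\theta^\circ$-optimal edges at resolved nodes. An edge used by a member of $\Pi$ at a resolved node has $u_y\le v_1(x)<2B$, so it lies in $\mathcal G$. In particular, $Z\subseteq\mathcal G$.

For a function $W$ on nodes and an edge $y$ at $x$, put $\nabla W(y)=W(x)-\bar P_yW$. For a vector $z$ on edges and $\omega>0$, define
$$
\|z\|^2=\sum_{y\in Z}\frac{z_y^2}{u_y},\qquad
\mathcal J_\omega(z,W)=\|z-\nabla W\|^2+\omega\sum_{x\text{ unresolved}}\frac{W(x)^2}{(2\lambda v_1(x))^2}.
$$

From a node $x$, follow a $\theta^\circ$-optimal policy until the first unresolved node or the end of the episode. Let $f(y)$ be the probability of using $y$, and let $\nu$ be the law of the stopping node. Then
$$
W(x)=\sum_{y\in Z}f(y)\nabla W(y)+\sum_{x'}\nu(x')W(x').
$$
We have $\sum f(y)^2u_y\le v_1(x)$. By (3), we also have $\sum\nu(x')^2v_1(x')^2\le v_2(x)^2$. The Cauchy–Schwarz inequality gives
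$$
|W(x)|\le\psi_\omega(x)\sqrt{\mathcal J_\omega(0,W)},\qquad\psi_\omega:=\sqrt{v_1}+2\lambda v_2/\sqrt\omega .
$$

Consequently $\mathcal J_\omega(z,\cdot)$ has a unique minimizer $\mathcal L_\omega z$, which is linear in $z$. The minimum is a positive semidefinite quadratic form in $z$. Denote it by $\|z\|_\omega^2$, with bilinear form $\langle\cdot,\cdot\rangle_\omega$. Pythagoras' theorem gives $\|z\|^2=\|z\|_\omega^2+\mathcal J_\omega(0,\mathcal L_\omega z)$. Hence
$$
\|z\|_\omega\le\|z\|,\qquad|\mathcal L_\omega z(x)|\le\psi_\omega(x)\|z\|.\tag{7}
$$

**Step 2: the confidence set.** Put $J=\lceil\frac12\log_2d\rceil$ and $\omega_j=10^{-7}2^{j-J}/\iota$ for $0\le j\le J$. With two fresh batches $Y,Y'$, define
$$
\varrho_j=2\langle Y-\theta^\circ,\,Y'-\theta^\circ\rangle_{\omega_j}+20\iota\sqrt d .
$$
Let $\mathcal C$ consist of the $\theta'\in[-B,B]^d$ that satisfy, for all $j$,
$$
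|\theta'-Y|\le\sqrt u\ \text{ on }\mathcal G,\qquad\|\theta'-\theta^\circ\|_{\omega_j}^2\le\varrho_j,\qquad|\mathcal L_{\omega_j}(\theta'-Y)|\le2\sqrt\iota\,\psi_{\omega_j}\ \text{ at all nodes}.
$$
The output $\Pi'$ consists of the policies in $\Pi$ that are optimal for some member of $\mathcal C$.

Suppose that a fixed linear functional satisfies $|\ell(z)|\le a\|z\|$. Then Hoeffding's inequality and (2) give $|\ell(\xi)|\le(\sqrt{2\iota}+1)a\le2\sqrt\iota\,a$ w.h.p. By (7), $\theta$ therefore meets the third constraint. It meets the first by (2).

For the second, put $z=\theta-\theta^\circ$. Apply the same bound to $\langle z,\xi\rangle_{\omega_j}$ and $\langle z,\xi'\rangle_{\omega_j}$. Apply it also to $\langle\xi,\xi'\rangle_{\omega_j}$ conditionally on $\xi$, using $\|\xi\|\le\sqrt d$. This yields
$$
\big|\langle z+\xi,z+\xi'\rangle_{\omega_j}-\|z\|_{\omega_j}^2\big|\le4\sqrt\iota\,\|z\|_{\omega_j}+2\sqrt{\iota d}\le\tfrac12\|z\|_{\omega_j}^2+10\iota\sqrt d .
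$$
Therefore
$$
\|z\|_{\omega_j}^2\le\varrho_j\le3\|z\|_{\omega_j}^2+40\iota\sqrt d.\tag{8}
$$
Thus $\theta\in\mathcal C$, which proves (a).

**Step 3: the radii when $\theta$ is separated.** From now on, assume that $\theta\in\mathcal V\cap\mathcal C$ and that (8) holds.

Consider an edge at a resolved node that is optimal for one of $\theta,\theta^\circ$. By Lemma C.1(b), used in both directions, its gap for the other vector is at most $2\sigma+1/2<1$. That gap is therefore zero. So $Z$ is exactly the set of $\theta$-optimal edges at resolved nodes, and $z=\nabla(V-V^\circ)$ on $Z$.

At unresolved nodes, $|V-V^\circ|\le\sigma+\lambda v_1\le2\lambda v_1$. Substituting $W=V-V^\circ$ into $\mathcal J_\omega$ shows that $\|z\|_\omega^2\le\omega d$. Since $\omega_0d\le\sqrt d\lesssim\iota\omega_jd$, inequality (8) gives
$$
\varrho_0\le43\iota\sqrt d,\qquad\varrho_j\lesssim\iota^2\omega_jd.\tag{9}
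$$

**Step 4: the error along any policy.** Fix $\theta'\in\mathcal C$, $\pi\in\Pi$ and a node $x$. Put $e=\theta'-\theta$. We claim that
$$
\Big|\bar{\mathbb E}^\pi_x\sum_te_{y_t}\Big|\le\frac18+\frac18\,\bar{\mathbb E}^\pi_x\sum_tc(y_t)+D\,v_4(x),\qquad D=O\big(\iota^3\sqrt{Sd}\big).\tag{10}
$$

Let $\tau_{-1}$ be the starting step. For $0\le j\le J$, let $\tau_j$ be the first step at which $\lambda v_3(x_t)>\omega_j$, or $H+1$ if there is none. By (3) and Markov's inequality,
$$
\Pr(\tau_j\le H)\le\lambda v_4(x)/\omega_j.\tag{11}
$$

Segment $j$ consists of the steps $\tau_{j-1}\le t<\tau_j$. Fix $j$ and put $W=\mathcal L_{\omega_j}e$. Since $\theta$ and $\theta'$ both lie in $\mathcal C$,
$$
|W|\le4\sqrt\iota\,\psi_{\omega_j},\qquad\|e-\nabla W\|\le\|e\|_{\omega_j}\le2\sqrt{\varrho_j}.
$$
Every node $x'$ in the segment has $\lambda v_3(x')\le\omega_j$, so it is resolved. For such a node and any stopping time $\tau$, Jensen's inequality and (3) give
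$$
\bar{\mathbb E}^\pi_{x'}|W(x_\tau)|\le4\sqrt\iota\Big(\sqrt{v_2(x')}+\frac{2\lambda v_3(x')}{\sqrt{\omega_j}}\Big)\le12\sqrt{\iota\omega_j}.\tag{12}
$$
On segment $j$, write $e=\nabla W+(e-\nabla W)$. There are three contributions.

*The gradient.* Its expected sum telescopes to $\bar{\mathbb E}[W(x_{\tau_{j-1}})-W(x_{\tau_j})]$. Empty segments contribute zero. By (12), the absolute value is at most $24\sqrt{\iota\omega_j}$. These bounds sum over $j$ to less than $1/16$.

*The residual outside $Z$.* By Step 3, such an edge has $c(y)\ge1$. It lies in $\mathcal G$ and has $u_y\le\omega_j$. By (12),
$$
|e_y-\nabla W(y)|\le2\sqrt{\omega_j}+24\sqrt{\iota\omega_j}\le c(y)/8 .
$$

*The residual on $Z$.* Let $f_j(y)$ be the probability of using $y$ during the segment. Then $f_j(y)\le\Pr(\tau_{j-1}\le H)$ and $\sum f_j(y)u_y\le v_1(x)$. By Cauchy–Schwarz, the contribution is at most
$$
2\sqrt{\varrho_j\,\Pr(\tau_{j-1}\le H)\,v_1(x)} .
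$$
For $j=0$, this is at most $1/16+16\varrho_0v_1(x)$. For $j\ge1$, (9) and (11) bound it by $O(\iota\sqrt{\lambda d})\,v_4(x)$, because $\omega_j=2\omega_{j-1}$. There are $J\le\iota$ such terms.

It remains to treat the steps from $\tau_J$ onward. Every edge satisfies $|e_y|\le2\sqrt{u_y}+u_y$. By Cauchy–Schwarz and (11), these steps contribute at most
$$
2\sqrt{H\Pr(\tau_J\le H)\,v_1(x)}+v_1(x)\lesssim\sqrt{H\lambda\iota}\;v_4(x).
$$
Adding all contributions proves (10).

**Step 5: removing the constant.** Let $\pi\in\Pi'$ be optimal for $\theta'\in\mathcal C$, and put $\Phi(x)=\bar{\mathbb E}^\pi_x\sum_tc(y_t)$. Let $\pi^\star$ be optimal for $\theta$. Under $\theta'$, the value of $\pi$ is at least that of $\pi^\star$. Applying (10) to both policies gives
$$
\Phi(x)\le\tfrac14+\tfrac18\Phi(x)+2Dv_4(x).
$$
If $\pi$ uses a suboptimal edge at $x$, then $\Phi(x)\ge1$, and hence $\Phi(x)\le4Dv_4(x)$.

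For a general $x$, let $\tau$ be the first step at which $\pi$ uses a suboptimal edge, or $H+1$ if there is none. By (3), $\Phi(x)=\bar{\mathbb E}^\pi_x\Phi(x_\tau)\le4Dv_5(x)$. ∎

## D Proof of the Regret Lower Bound (Theorem 4.1)

**The null instance.** We have $L\ge H/3$, so $\Gamma\le L/2$ and $\Delta\le\Gamma/64$. Also $\Gamma/2\le V_0\le e^{-1/2}\Gamma$. Hence all rewards lie in $[0,1]$.

The gaps of $\mathcal M_0$ are $0$, $\Delta$ and $1/2$. An optimal policy moves to the safe state and plays action 1 throughout, so $\mathcal M_0$ is a G-MDP. Finally, $\mathbb Q^\star=p(1-p)\Gamma^2\in[q/4,q/2]$.

**The alternatives.** Fix one lane and put $\epsilon=64\Delta/\Gamma\le1$. We perturb only this lane, independently at each risky step $h$. With probability $1/2$, the step is unchanged. Otherwise, one uniformly chosen action receives $\vartheta_{h,a}=\pm\epsilon$ with a uniform sign.

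Call an alternative *good* if at least $L/8$ steps receive a positive sign. By Hoeffding's inequality, this fails with probability at most $e^{-L/32}$.

Every step keeps an unperturbed action. In a good alternative, the optimal value of entering therefore increases by at least $V_0\,p\epsilon L/8\ge2\Delta$. So moving to the safe state from this lane has gap at least $\Delta$. Every positive gap at a risky step is at least $p\epsilon V_0\ge\Delta/H$, and $\mathbb Q^\star\le2p\Gamma^2=q$. The learner thus has expected regret at most $R$ on every good alternative, as well as on $\mathcal M_0$.

**Low regret requires information.** Let $K'$ be the number of episodes that start in the lane, and let $N$ be the number that enter it. Put $n=\lfloor4\mathbb E_0N\rfloor$, where the subscript $0$ refers to $\mathcal M_0$. Then $n\le4R/\Delta\le K/(4S)$. Define
$$
\mathcal E=\{N\le n,\ K'\ge K/(2S)\}.
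$$
Since $K/S\ge e^6$, the Markov and Chebyshev inequalities give $\mathbb P_0(\mathcal E)\ge1/2$. In a good alternative, the gaps incurred on $\mathcal E$ sum to at least $K\Delta/(4S)$. So $\mathcal E$ has probability at most $4e^{-\Lambda}$ there.

Halt the experiment if the learner enters the lane for the $(n+1)$-th time. The halted record determines $\mathcal E$ and contains at most $n$ samples from each risky step of the lane. Let $\mathbb P_0$ be its law under $\mathcal M_0$, and let $\mathbb P_{\rm mix}$ be its law under a random alternative.

Put $\Lambda'=\min\{\Lambda,L/32\}\ge6$. Then $\mathbb P_{\rm mix}(\mathcal E)\le5e^{-\Lambda'}$, and Theorem B.3 gives
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{\rm mix})\ge\Lambda'/4.\tag{13}
$$

**Information grows quadratically in $n$.** Put $\kappa=\epsilon^2p/(1-p)$, and suppose that $\kappa n\le1/2$. Fix a risky step $h$. A sample with death indicator $X$ has likelihood ratio $1\pm\eta$ under the perturbation $\pm\epsilon$, where $\eta=\epsilon(p-X)/(1-p)$. Under $\mathbb P_0$, the variable $\eta$ has conditional mean $0$ and conditional variance $\kappa$.

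Let $\ell_a^\pm$ be the products of these ratios over the samples of action $a$. Put $U_a=(\ell_a^++\ell_a^-)/2$ and $D_a=(\ell_a^+-\ell_a^-)/2$. They start at $(1,0)$, and a sample of $a$ changes them to $(U_a+\eta D_a,\ D_a+\eta U_a)$.

Let $F_j=\mathbb E_0\sum_a(U_a-1)^2$ and $G_j=\mathbb E_0\sum_aD_a^2$ after the $j$-th sample at this step. The variables are frozen if no further sample occurs. However the actions are chosen,
$$
F_j\le F_{j-1}+\kappa G_{j-1},\qquad G_j\le G_{j-1}+\kappa(2+2F_{j-1}).
$$
By induction, $G_j\le3\kappa j$ and $F_j\le\frac32\kappa^2j^2\le\frac12$ for $j\le n$.

The prior is a product over steps. The likelihood ratio of $\mathbb P_{\rm mix}$ to $\mathbb P_0$ is therefore $\prod_h\ell_h$, where
$$
\ell_h=\frac12+\frac1{2A}\sum_aU_a\ \ge\ \frac12 .
$$
Each $\ell_h$ is the final value of a mean-one martingale with increments $\eta D_a/(2A)$. Hence
$$
\mathbb E_0(\ell_h-1)^2\le\frac{\kappa}{4A^2}\sum_{j<n}G_j\le\frac{\kappa^2n^2}{A^2}.
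$$
Using $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, we obtain
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{\rm mix})=\sum_h\mathbb E_0[-\log\ell_h]\le L\kappa^2n^2/A^2.\tag{14}
$$

**Conclusion.** Either $\kappa n>1/2$, or both (13) and (14) hold. In either case, $\kappa n\gtrsim\min\{1,A\sqrt{\Lambda/H}\}$. Since $\kappa\lesssim\Delta^2/(qH^2)$,
$$
\mathbb E_0N\ge\frac n4\gtrsim\frac q{\Delta^2}\min\{H^2,\ AH^{3/2}\sqrt\Lambda\}.
$$
Each entry costs $\Delta$ in $\mathcal M_0$. Summing over the $S-2$ lanes proves the theorem. ∎

## E Proof of the Regret Upper Bound (Theorem 4.2) and Corollary 4.3

Fix a completed phase $i$, and assume inductively that $\Pi_i$ contains all optimal policies.

### E.1 Auxiliary Lemmas

The squared Hellinger distance is at most the KL divergence. By Theorem B.2, w.h.p. every empirical law $\hat P_y$ formed from $N_y\ge1$ exploration samples satisfies
$$
\sum_{x'}\Big(\sqrt{\hat P_y(x')}-\sqrt{P_y(x')}\Big)^2\le\varepsilon_y:=\frac{2S\iota}{N_y}=\frac m{2HN_y}.
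$$
Let $(P',P'')$ be $(P_y,\hat P_y)$ in either order. Expanding $P'=\big(\sqrt{P''}+(\sqrt{P'}-\sqrt{P''})\big)^2$ gives
$$
|(P'-P'')F|\le2\sqrt{\varepsilon_yP''F^2}+\varepsilon_y\|F\|_\infty.\tag{15}
$$

**Lemma E.1.** *Fix a snapshot, or the final counts and kernel, and let $\chi$ be the corresponding uncertainty. For any policy, let $\mathbb E',\mathbb E''$ be expectations under the true and empirical kernels, in either order. Every trajectory function $F\in[0,1]$ satisfies $\mathbb E'F\le6\,\mathbb E''[F+\chi]$.*

*Proof.* For $\phi\in[0,1]$, (15) gives $P'\phi\le(1+1/H)P''\phi+m/N_y$. Apply this step by step to $\phi=\mathbb E'[F\mid\text{history}]$. Stop just before the partial sum of $m/N_{y_t}$ would reach $1$, and use $\phi\le1$ there. The result is $\mathbb E'F\le(1+1/H)^H\,\mathbb E''[F+2\chi]$. ∎

**Lemma E.2.** *W.h.p., every $k_i$-piece policy over $\Pi_i$ has $\bar{\mathbb E}\chi\lesssim md\iota/n$. Under $\bar P$, every $(k_i-1)$-piece policy uses an edge outside $\mathcal G$ with probability $\lesssim md\iota/(\alpha n)$.*

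*Proof.* Let $\pi_l$, $\chi_l$ and $\hat{\mathbb E}_l$ be the policy, uncertainty and snapshot expectation in exploration episode $l$. For any $k_i$-piece policy $\pi$, Lemma E.1 gives
$$
\mathbb E^\pi\chi\le\mathbb E^\pi\chi_l\le12\,\hat{\mathbb E}_l^\pi\chi_l\le12\,\hat{\mathbb E}_l^{\pi_l}\chi_l\le144\,\mathbb E^{\pi_l}\chi_l .
$$
The first visit to an edge adds at most $1$ to the realized sum of the $\chi_l$. For $j\ge2$, the $j$-th visit adds at most $2m/(j-1)$. The realized sum is therefore at most $md\iota$.

By Theorem B.1, $\sum_l\mathbb E^{\pi_l}\chi_l\le4md\iota$. Averaging over $l$ and applying Lemma E.1 again proves the first claim.

For the second, modify the policy after its first edge $y\notin\mathcal G$. At the next node, let it switch to a policy attaining $w$. This uses at most $k_i$ pieces. Given that $y$ is reached, the expected uncertainty is at least
$$
\max\{\min(1,m/N_y),\ \bar P_yw\}\ge\alpha/2 .
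$$
The first claim now bounds the probability of reaching such an edge. ∎

Define $\theta_y=r_y+(P_y-\bar P_y)V^\star\in[-H,H]$. Since $\theta_y+\bar P_yV^\star=Q^\star(y)$, the MDP with kernel $\bar P$ and rewards $\theta$ has exactly the true optimal values, gaps and optimal policies.

**Lemma E.3.** *On $\mathcal G$, we have $u_y\le72\iota(\mathbb Q^\star+\beta^2)/N_y$. Conditionally on the exploration step, the replay observations coincide w.h.p. with observations of $\theta$ whose noises are independent and satisfy (2).*

*Proof.* **Reference error.** For $\pi\in\Pi_i$, the value difference between the empirical and true models is the $\bar{\mathbb E}^\pi$-expected sum of $H$ one-step errors. Each error is at most $H\min\{1,\sqrt{m/N_y}\}\le H\sqrt\chi$. Since $\Pi_i$ contains an optimal policy, $|\bar V-V^\star|\le H^2\sqrt w$. For $y\in\mathcal G$, it follows that
$$
\bar P_y(\bar V-V^\star)^2\le H^4\alpha,\qquad\varepsilon_y\le m/N_y\le\alpha .
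$$

**Variance.** For $F\in[0,H^2]$, (15) gives $P'F\le2P''F+2\varepsilon_yH^2\le2P''F+\beta^2$. Apply this to squared deviations from a mean. We get $\operatorname{Var}_{P_y}(\bar V)\le\varsigma_y$ and
$$
\operatorname{Var}_{\bar P_y}(\bar V)\le2\operatorname{Var}_{\bar P_y}(V^\star)+2H^4\alpha\le4\mathbb Q^\star+3\beta^2 .
$$
Thus $\varsigma_y\le8(\mathbb Q^\star+\beta^2)$, which is the first claim.

**Sample sizes.** Let $\mu_y$ be the sum, over exploration episodes, of the true probability that the episode's policy uses $y$. On $\mathcal G$ we have $N_y\ge4\iota$, so Theorem B.1 gives $\mu_y\ge N_y/4$. Applied to the replay, the same theorem gives at least $(16\iota\mu_y-\iota)/3\ge\iota N_y$ visits.

We may generate the replay successors of each edge from its own i.i.d. sequence, independent of the exploration step. The batches are then disjoint blocks of fixed length in these sequences.

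**Noise.** Write
$$
Y_y-\theta_y=\zeta_y+(P_y-\bar P_y)(\bar V-V^\star),
$$
where $\zeta_y$ is the centered batch mean of $\bar V$. By (15), the last term has absolute value at most $3H^2\sqrt{m\alpha/N_y}\le0.3\sqrt{\varsigma_y/N_y}/d$.

Since $H^2\iota/N_y\le\beta^2/100$, Bernstein's inequality gives $|\zeta_y|\le2\sqrt{\varsigma_y\iota/N_y}$ except with probability $2e^{-\iota}$. Clip $\zeta_y$ at this level. W.h.p. no observation changes. By Cauchy–Schwarz, clipping shifts the mean by at most $\sqrt{2e^{-\iota}\varsigma_y/N_y}\le\sqrt{\varsigma_y/N_y}/d$. Since $\sqrt{u_y}=3\sqrt{\varsigma_y\iota/N_y}$, both parts of (2) follow. ∎

### E.2 Completing the Proof of Theorem 4.2

By Lemma E.3, Lemma C.2 applies to $\theta/g$ for every guess $g$. Its part (a) shows that $\Pi_{i+1}$ contains all optimal policies, which continues the induction.

If $\Delta_{\min}<\beta^2/K$, the claimed regret bound exceeds $HK$ and is trivial. Otherwise, some guess satisfies $\min\{1,\Delta_{\min}/2\}\le g\le\Delta_{\min}$, and then $\theta/g$ is separated. Let $v_k$ refer to this guess and to the class $\Pi_i$.

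Along any trajectory, the sum of $m/N_y$ over settled edges is at most $H\alpha\le1$, and hence at most $\chi$. Each unsettled edge has noise level $2H/g$. Lemmas E.2 and E.3 therefore give
$$
v_{k_i-1}(x_1)\lesssim\frac{d\iota}n\Big(\frac{\iota(\mathbb Q^\star+\beta^2)}{g^2}+\frac{mH^2}{\alpha g}\Big).\tag{16}
$$

Every policy played in phase $i+1$ has at most $k_{i+1}=k_i-5\le\iota$ pieces from $\Pi_{i+1}$. Let $\tau_l$ be the start of its $l$-th piece, or $H+1$ if there is no such piece. Gaps are nonnegative, so Lemma C.2(b) bounds the $\bar{\mathbb E}$-expected gaps of that piece by
$$
O\big(g\iota^3\sqrt{Sd}\big)\,\bar{\mathbb E}\,v_5(x_{\tau_l}).
$$
Moreover, $\bar{\mathbb E}v_5(x_{\tau_l})\le v_{l+4}(x_1)\le v_{k_i-1}(x_1)$.

Sum over the pieces and use (16). Then pass to the true kernel by Lemma E.1 with $F=H^{-2}\sum_t\Delta(y_t)$, bounding $\bar{\mathbb E}\chi$ by Lemma E.2. The expected regret of each episode of phase $i+1$ is at most
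$$
\tilde O\Big(\frac{d\sqrt{Sd}}n\Big(\frac{\mathbb Q^\star+\beta^2}g+\frac{mH^2}\alpha\Big)\Big).
$$

That phase has at most $34\iota n$ episodes, and there are at most $\iota$ phases. Phase 0 costs at most $17\iota H$, and the failure events cost at most $H$ in expectation. The regret bound now follows from
$$
d\sqrt{Sd}=S^2A^{3/2}H^{3/2},\qquad\frac1g\le1+\frac2{\Delta_{\min}},\qquad\frac{mH^2}\alpha=\tilde O\Big(\frac{S^4A^2H^{10}}{\beta^2}\Big).
$$

Each edge causes at most $1+\log_2n$ snapshot refreshes in a phase, and the replay repeats the same sequence of policies. This gives the switching cost.

For adversarial initial states, each copy plays a prefix of a $K$-episode run. Gaps and switch counts are nonnegative, so the bounds for the $S$ copies add. ∎

### E.3 Proof of Corollary 4.3

Theorem 4.2 with $\beta=1$ shows that every $c\ge3/2$ is attainable.

Suppose that some $c<3/2$ is attainable with constant $C\ge1$. Take $S=3$, $A=2$, $q=1$, $\Delta=H^{-C}$ and $K=\lceil H^{2C+4}\rceil$. The assumed guarantee supplies the hypothesis of Theorem 4.1 with $R=O(H^{C+5/2}\log^CH)$. Hence $\Lambda\ge6$ for large $H$.

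The theorem gives regret $\Omega(H^{C+3/2})$ on $\mathcal M_0$. The assumed guarantee gives $O((H^c+1)H^C\log^CH)$ on the same instance. These bounds contradict each other as $H\to\infty$. ∎
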